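# Rounding Envy-Free Allocations when Items Are Polylogarithmically Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** With divisible goods, the trade-off between inequality and welfare among envy-free allocations is a linear program. We show that this trade-off nearly survives when the goods are indivisible but small. Consider $n$ agents with additive utilities and *any* envy-free fractional allocation in which no agent values an item at more than $1/K$ of her own bundle. Suppose that $K\ge C\delta^{-8}\ln^5(n/\delta)$, where $C$ is an absolute constant. Then some allocation of whole items, possibly leaving items unallocated, is exactly envy-free up to any item and preserves every agent's utility within a factor of $1\pm\delta$. For envy-freeness up to one item (EF1), we find such an allocation in expected polynomial time. A logarithmic dependence of $K$ on $n$ is unavoidable. When items are this small relative to proportional shares, we obtain a $(1-\delta)$-approximation to the best utilitarian, egalitarian or generalized Gini welfare of an EF1 allocation.

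## 1 Introduction

An allocation can be judged by its envy, its inequality and its welfare. Aleksandrov, Ge and Walsh [2018] studied these criteria together for indivisible items. They showed that the criteria conflict, and that minimizing the Gini index or their envy index is intractable. Their experiments with many items were more encouraging, and led them to suggest that the three goals may be compatible in practice.

Some conflict remains even with divisible items, where envy-freeness can already cost welfare. However, that conflict is easy to manage. The envy-free fractional allocations form a polytope, and a planner can select any feasible compromise by linear programming. We ask how much of this freedom is lost through indivisibility. In general, the loss is severe: it is NP-hard to approximate the best utilitarian welfare of an EF1 allocation within $n^{1/3-\epsilon}$ [Bu et al., 2022].

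*Our results:* We prove that almost nothing is lost when utilities are additive and each agent's bundle is worth polylogarithmically many copies of her best item. Every envy-free fractional allocation of this kind can be rounded to a possibly incomplete allocation that is envy-free up to any item, with nearly the same utility for each agent (Theorem 1). The Gini index and the welfare are therefore nearly preserved together. The fairness guarantee is exact, and we assume nothing about how the utilities were generated.

For EF1, the rounding takes expected polynomial time. If the fractional allocation is complete, we can also allocate every item. Each agent then keeps her lower bound, while the upper bound holds on average (Theorem 2). For items that are small relative to proportional shares, we derive approximation algorithms for welfare and inequality subject to EF1 (Theorem 3). Finally, we show that bundles worth only $\ln n$ items are too coarse for such a rounding theorem (Theorem 4).

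## 2 Formal background

There are $n\ge2$ agents and a set $M$ of $m$ items. Agent $i$ has a rational utility $u_i(o)\ge0$ for item $o$, and utilities are additive. An *allocation* $A$ consists of disjoint bundles $A_1,\dots,A_n$. It is *complete* if they cover $M$.

An allocation is *EF1* if, whenever $A_j\neq\emptyset$, each agent $i$ has $u_i(A_i)\ge u_i(A_j\setminus\{o\})$ for some $o\in A_j$. It is *envy-free up to any item (EFX)* if this holds for every $o\in A_j$.

The *envy-cycle procedure* [Lipton et al., 2004] completes an EF1 allocation in polynomial time. It rotates bundles along cycles of envy until some bundle is envied by nobody, adds an arbitrary unallocated item to that bundle, and repeats. It maintains EF1 and lowers no agent's utility.

A *fractional allocation* $x$ gives agent $j$ a fraction $x_j(o)\ge0$ of item $o$, with $\sum_jx_j(o)\le1$. It is complete if equality holds for every item. We write $u_i(x_j)=\sum_ox_j(o)u_i(o)$. It is *envy-free* if $u_i(x_i)\ge u_i(x_j)$ for all $i,j$, and *equitable* if all the $u_i(x_i)$ are equal.

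We call $x$ *$K$-admissible* if, for all agents $i,j$ and items $o$,
$$u_i(x_i)>0,\qquad u_i(o)\le \frac{u_i(x_i)}{K},\qquad u_i(x_j)\le\Big(1+\frac1K\Big)u_i(x_i).$$
The second condition says that items are small. Given this, the third holds both for envy-free fractional allocations and for EF1 allocations.

Let $w_i=u_i(A_i)$. The two indices that we use from Aleksandrov et al. [2018] are
$$\mathrm{Gini}=\frac{\sum_{i,j}|w_i-w_j|}{2n\sum_iw_i},\qquad \mathrm{envy}=\frac{\sum_{i,j}\max\{0,u_i(A_j)-w_i\}}{\sum_{i,j}u_i(A_j)}.$$
A *generalized Gini welfare* is $\sum_k\omega_kw_{(k)}$, where $\omega_1\ge\dots\ge\omega_n\ge0$ and $w_{(k)}$ is the $k$th smallest utility. Examples are the utilitarian welfare, the egalitarian welfare, and the utilitarian welfare multiplied by $1-\mathrm{Gini}$.

## 3 A motivating example

Alice, Bob and Carol inherit a car and 30 books. They have the following utilities.

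| | Car | Each book |
|---|---|---|
| Alice | 60 | 1 |
| Bob | 60 | 1 |
| Carol | 0 | 1 |

If Alice and Bob could share the car, Carol could take all the books. Everyone would have utility 30 and nobody would be envious. With whole items, Alice or Bob goes without the car, so EF1 leaves Carol at most 15 books. She loses half her utility to somebody else's rounding error.

Smaller items give smaller errors, but errors can accumulate. Picture a long line of agents, each indifferent between her own fractional bundle and the next one. Suppose that, after rounding, each agent values the next bundle 1% more than her own. To satisfy the first agent, we trim 1% from the second bundle. We must then trim about 2% from the third, and so on. This repair is safe only if the initial errors are well below $1/n$. We need a way to stop such cascades.

## 4 The rounding theorem

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\delta\le1/2$ and $K\ge C\delta^{-8}\ln^5(n/\delta)$. For every $K$-admissible fractional allocation $x$, there is a possibly incomplete EFX allocation $A$ with*
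$$(1-\delta)\,u_i(x_i)\le u_i(A_i)\le(1+\delta)\,u_i(x_i)\qquad\text{for every agent } i.$$
*An EF1 allocation with the same bounds can be computed in expected polynomial time.*

The proof has three steps. We first smooth $x$, so that an agent is nearly indifferent to another's bundle only if the two bundles are similar. A long cascade must then pass through many similar bundles. We next use a small part of each of these to make a spare bundle. Finally, we let the agents exchange bundles. We show that a deep cascade would involve more spare bundles than there are agents.

Scale the utilities so that $u_i(x_i)=1$. Put $v_{ij}=u_i(x_j)$ and $\beta=1+1/K$. Thus $v_{ii}=1$, $v_{ij}\le\beta$ and $u_i(o)\le1/K$. We fix
$$\eta=\frac\delta5,\quad L=\ln(en),\quad \lambda=\Big\lceil\frac{2L}\eta\Big\rceil,\quad q=\lambda^2,\quad\theta=\frac1q,\quad r=\Big\lceil\frac2\eta\Big\rceil,\quad\varepsilon=\frac{\theta}{216r^2}.$$
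Then $4\theta L<\eta$ and $9r\varepsilon\le\theta$. Also, $1/\varepsilon$ is an integer of order $L^2/\delta^4$. We take $C$ large enough that
$$K\ge20\,\varepsilon^{-2}\ln(16n^2/\varepsilon).\tag{1}$$
In particular, $K\ge q$ and so $\beta^q\le e$. Admissibility implies $K\le m$, so $q$, $r$ and $1/\varepsilon$ are all at most $m$.

## 5 Smoothing the allocation

We treat $x_1,\dots,x_n$ as divisible goods in a market. Given prices $p_j>0$, let
$$\Phi_i=\Big(\sum_j(v_{ij}/p_j)^q\Big)^{\theta},\qquad y_{ij}=\Big(\frac{v_{ij}}{p_j\Phi_i}\Big)^q.$$
The probability vector $y_i$ describes how agent $i$ spends a unit budget. We first show that the market nearly clears at prices close to 1.

**Lemma 1.** *In polynomial time, we can find prices such that, for all $i$ and $j$,*
$$e^{-\eta}\le\Phi_i\le e^{2\eta}\qquad\text{and}\qquad\sum_k y_{kj}^{1-\theta}/p_j\le e^{\eta}.$$

**Proof.** Let $D_j=\sum_iy_{ij}/p_j$. Start with every price equal to $1/(3n)$. Then $y_{jj}\ge1/(n\beta^q)\ge1/(3n)$, so $D_j\ge1$.

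While some $D_j$ is at least $(1+\theta^2)^{q+1}$, multiply $p_j$ by $1+\theta^2$. This divides $D_j$ by at most $(1+\theta^2)^{q+1}$ and lowers no other $D_k$. Hence every $D_j$ stays at least 1, which implies $p_j\le n$. Each price is therefore raised $O(q^2\ln n)$ times. At the end,
$$p_j\le\sum_iy_{ij}\le e^{2\theta}p_j.\tag{2}$$

Since $\Phi_i\ge1/p_i$, we have $y_{ij}^{\theta}\le\beta p_i/p_j$, and so
$$y_{ij}^{1/\lambda}p_j^\lambda\le e^{1/\lambda}p_i^\lambda.$$
Every probability vector $y$ on $n$ points has $\sum_jy_j^{1-1/\lambda}\le n^{1/\lambda}$ and $\sum_jy_j^{1+1/\lambda}\ge n^{-1/\lambda}$. Together with (2), these facts give
$$\sum_jp_j^{\lambda+1}\le\sum_{i,j}y_{ij}p_j^\lambda\le(en)^{1/\lambda}\sum_ip_i^\lambda,$$
$$e^{2\theta}\sum_jp_j^{1-\lambda}\ge\sum_{i,j}y_{ij}p_j^{-\lambda}\ge(en)^{-1/\lambda}\sum_ip_i^{-\lambda}.$$

By Hölder's inequality, positive numbers with $\sum_j\alpha_j^k\le B\sum_j\alpha_j^{k-1}$ satisfy $\max_j\alpha_j\le\|\alpha\|_k\le Bn^{1/k}$. Apply this to $p_j$ with $k=\lambda+1$, and to $1/p_j$ with $k=\lambda$. Both $p_j$ and $1/p_j$ are then at most $(en)^{2/\lambda}\le e^\eta$.

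It follows that $e^{-\eta}\le\Phi_i\le(n\beta^q)^\theta e^\eta\le e^{2\eta}$. Finally, concavity and (2) give
$$\sum_ky_{kj}^{1-\theta}/p_j\le n^\theta(e^{2\theta}p_j)^{1-\theta}/p_j\le(e^2n/p_j)^\theta\le e^{3\theta L}\le e^\eta.\qquad\diamond$$

Fix these prices. For a probability vector $y$, define the fractional bundle
$$z(y)=e^{-2\eta}\sum_j\frac{y_j^{1-\theta}}{p_j}\,x_j.$$
Put $\varphi_i=e^{-2\eta}\Phi_i\in[e^{-3\eta},1]$ and $f_i=u_i/\varphi_i$. Since $v_{ij}/p_j=\Phi_iy_{ij}^\theta$,
$$f_i(z(y))=\sum_jy_{ij}^\theta\, y_j^{1-\theta}.\tag{3}$$
In particular, $f_i(z(y_i))=1$. We measure the dissimilarity of two bundles by $d(y,y')=\frac12\sum_j|y_j-y'_j|$.

**Lemma 2.** *For every agent $i$ and probability vector $y$, we have $f_i(z(y))\le1-\theta\,d(y_i,y)^2$.*

**Proof.** For $s,t\ge0$, the weighted AM-GM inequality gives
$$s^\theta t^{1-\theta}=(\sqrt{st})^{2\theta}\,t^{1-2\theta}\le2\theta\sqrt{st}+(1-2\theta)t.$$
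Summing in (3) yields $f_i(z(y))\le1-\theta\sum_j(\sqrt{y_{ij}}-\sqrt{y_j})^2$. By Cauchy-Schwarz, the last sum is at least $d(y_i,y)^2$. $\diamond$

## 6 Spare bundles

A *group* is a set $G$ of exactly $r$ agents such that
$$\sum_j\min_{i\in G}y_{ij}\ge\tfrac12.$$
Let $y_G$ be the vector of these minima, scaled to sum to 1. Then $y_G\le2y_i$ coordinatewise for every $i\in G$.

Fix any family of disjoint groups. We set up a *home shelf* for each agent $i$, also denoted by $i$, with bundle $z_i=z(y_i)$. We set up a *spare shelf* for each group $G$, with bundle $z_G=z(y_G)$. Write $a_{ib}=f_i(z_b)$ for the value of shelf $b$ to agent $i$. By Lemma 2 and (3),
$$a_{ii}=1,\qquad a_{ib}\le1,\qquad a_{iG}\ge2^{-\theta}\ge1-\theta\quad\text{for } i\in G.\tag{4}$$

**Observation 1.** *The coefficients of each $x_j$ in the bundles $z_b$ sum to at most 1.*

Indeed, the home shelves use at most $e^{-\eta}$ by Lemma 1. The coefficient in $z_G$ is at most twice that in each member's bundle, and hence at most $2/r$ times their sum. The total is at most $e^{-\eta}(1+2/r)\le1$.

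We can therefore stock the shelves with whole items. Independently, place each item $o$ on shelf $b$ with probability $z_b(o)$, and on no shelf with the remaining probability. Give it an independent uniform label from $\{\varepsilon,2\varepsilon,\dots,1\}$. Order each shelf by increasing label, breaking ties arbitrarily. Let $B_b(s)$ be the items on shelf $b$ with label at most $s$.

**Lemma 3.** *In expected polynomial time, we can stock the shelves so that*
$$|f_i(B_b(s))-s\,a_{ib}|\le\varepsilon\tag{5}$$
*for every agent $i$, shelf $b$ and $s\in\{0,\varepsilon,\dots,1\}$.*

**Proof.** The variable $f_i(B_b(s))$ is a sum of independent terms in $[0,2/K]$. Its mean is $sa_{ib}\le1$, so its variance is at most $2/K$. By Bernstein's inequality, it deviates by more than $\varepsilon/2$ with probability at most $2\exp(-K\varepsilon^2/20)$. There are at most $2n^2/\varepsilon$ such variables with $s>0$. By (1), none deviates this much with probability at least $3/4$.

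We resample until (5) holds. The margin of $\varepsilon/2$ allows us to sample and test using polynomially many bits of the $q$th roots involved. $\diamond$

## 7 An exchange mechanism

During the mechanism, each agent owns at most one shelf and each shelf has at most one owner. An owner $i$ holds a subset $A_i$ of her shelf. Agents without a shelf hold nothing, and initially there are no owners. Items never change shelves.

A set $S$ is *envied* if $u_i(S)>u_i(A_i)$ for some agent $i$. A shelf is envied if the set of all its items is. For an envied shelf $b$, let $P_b$ be its shortest envied prefix. Its *offer* $S_b$ depends on the version of the mechanism:

- in the EF1 version, $S_b=P_b$;
- in the EFX version, $S_b$ is an inclusion-minimal envied subset of $P_b$.

Choose an agent who envies $S_b$ and call her the *claimant* of $b$. She may be its owner. We apply the following steps for as long as possible, recomputing offers and claimants each time.

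- **Move.** If an envied shelf has no owner, its claimant leaves her present shelf, if any. She becomes its owner and holds its offer.
- **Rotate.** Suppose $b_1,\dots,b_k$ are distinct envied shelves, with $k\ge1$, and the claimant of each owns the next, cyclically. Each claimant becomes the owner of the shelf she claims and holds its offer.

**Lemma 4.** *The EFX version terminates with an EFX allocation. The EF1 version terminates within $nm$ steps with an EF1 allocation.*

**Proof.** Every agent involved in a step strictly gains, and no other agent is affected. So the mechanism terminates, and a set that is not envied never becomes envied.

When an offer is taken in the EFX version, none of its proper subsets is envied. In the EF1 version, the offer without its last item is not envied. These properties persist. In the EF1 version, there are at most $m$ nonempty prefixes in total, so each agent gains at most $m$ times. $\diamond$

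Consider the final state. Define the *level* $s_b$ of a shelf to be 1 if it is not envied. Otherwise, let $s_b$ be the label of the last item of $P_b$, minus $\varepsilon$. In both cases, $B_b(s_b)$ is not envied. By (5),
$$f_i(A_i)\ge s_ba_{ib}-\varepsilon\qquad\text{for every agent } i \text{ and shelf } b.\tag{6}$$
Our task is thus to show that all levels are close to 1.

Every envied shelf $b$ has an owner, as no Move applies. Her bundle lies in $P_b$, since the shortest envied prefix only grows over time. Hence, if $i$ is the owner or the claimant of $b$,
$$f_i(A_i)\le f_i(P_b)\le f_i(B_b(s_b+\varepsilon))\le s_ba_{ib}+2\varepsilon.$$

Form a directed graph on the shelves. Each envied shelf has an *owner arc* to its owner's home shelf and a *claimant arc* to its claimant's home shelf. Combining the last inequality with (6), every arc $b\to i$ satisfies
$$s_c\,a_{ic}\le s_b\,a_{ib}+3\varepsilon\qquad\text{for every shelf } c.\tag{7}$$
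Taking $c=i$ shows that the level rises by at most $3\varepsilon$ along an arc.

**Lemma 5.** *Every shelf has a path to a shelf of level 1. The paths starting at the spare shelves can be chosen to be vertex-disjoint.*

**Proof.** Let $Q$ be the set of shelves reachable from a given shelf, including itself. Suppose that all of them are envied. Their $|Q|$ owners have distinct home shelves in $Q$. So every agent whose home shelf is in $Q$ owns a shelf in $Q$. This includes the claimant of each shelf in $Q$. Passing repeatedly from a shelf to the one that its claimant owns, we find a cycle to which Rotate applies. This is a contradiction.

For the second claim, follow only owner arcs. Each envied shelf has one outgoing owner arc. Each home shelf has at most one incoming owner arc, and spare shelves have none. The walks from the spare shelves therefore neither repeat a vertex nor meet, and they end at shelves that are not envied. $\diamond$

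The next lemma is the core of the proof.

**Lemma 6.** *Either every shelf has level at least $1-\eta$, or we can find in polynomial time a group disjoint from all the present groups.*

**Proof.** Fix a simple path from each shelf as in Lemma 5. A *window* is a sequence $b_1,\dots,b_{3r}$ of consecutive home shelves on one of these paths such that
$$\sum_{k=1}^{3r-1}d_k\le\tfrac12,\qquad\text{where } d_k=d(y_{b_k},y_{b_{k+1}}).$$
Any $r$ agents in a window form a group. To see this, sum over $j$ the inequality
$$\min_ky_{b_kj}\ge y_{b_1j}-\sum_{k<3r}\max\{0,\,y_{b_kj}-y_{b_{k+1}j}\}.$$
We inspect all windows. If one contains $r$ agents who belong to no present group, we are done. Suppose that none does.

*Claim. Let $1/2\le t<1-2\theta$. If one of the fixed paths starts at level at most $t$, it contains the home shelves of $2r$ agents who belong to groups whose spare shelves have level at most $t+2\theta$.*

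Let $b_0$ be the last shelf on the path with level at most $t$. The level rises by at most $3\varepsilon$ per arc, and $t+9r\varepsilon\le t+\theta<1$. So the path continues through at least $3r$ further shelves $b_1,\dots,b_{3r}$. These are home shelves, and their levels exceed $t\ge1/2$. By (7) and Lemma 2,
$$s_{b_{k+1}}\le s_{b_k}(1-\theta d_k^2)+3\varepsilon\le s_{b_k}-\frac\theta2d_k^2+3\varepsilon\qquad(1\le k<3r).$$
Since $s_{b_1}\le t+3\varepsilon$, summing gives
$$t<s_{b_{3r}}\le t+9r\varepsilon-\frac\theta2\sum_kd_k^2.$$
By Cauchy-Schwarz,
$$\Big(\sum_kd_k\Big)^2\le3r\cdot\frac{18r\varepsilon}{\theta}=\frac14.$$
Hence these shelves form a window, and at least $2r$ of their agents belong to present groups.

Suppose that $b_k$ belongs to the group $G$. Apply (7) to the arc $b_{k-1}\to b_k$ with $c=G$, and use (4). We obtain
$$s_G(1-\theta)\le s_{b_{k-1}}+3\varepsilon\le t+9r\varepsilon\le t+\theta.$$
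So $s_G\le t+2\theta$, which proves the claim.

Let $N(t)$ be the number of spare shelves of level at most $t$. Their paths are disjoint, so the claim provides $2rN(t)$ distinct agents. Each group has only $r$ members. Therefore
$$N(t+2\theta)\ge2N(t)\qquad\text{for } 1/2\le t<1-2\theta.$$

Now suppose that some shelf has level below $t_0=1-\eta$. The claim, applied to its path, gives $N(t_0+2\theta)\ge2$. By induction, $N(t_0+2\theta k)\ge2^k$ whenever $k\ge1$ and $2\theta k<\eta$. We may take $k=\lceil\log_2n\rceil\le2L$. This gives at least $n$ spare shelves, whereas there are at most $n/r$. $\diamond$

**Proof of Theorem 1.** Start with no groups. Stock the shelves and run the mechanism. If Lemma 6 returns a new group, add it to the family, restock and start again. There are at most $n/r$ restarts, after which every level is at least $1-\eta$.

Applying (6) to the home shelf of agent $i$ gives $f_i(A_i)\ge1-2\eta$. Every bundle lies on a single shelf, so (5) gives $f_i(A_j)\le1+\varepsilon$. Since $e^{-3\eta}\le\varphi_i\le1$,
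$$u_i(A_i)\ge1-5\eta=1-\delta\qquad\text{and}\qquad u_i(A_j)\le1+\eta\quad\text{for all } i,j.\tag{8}$$
Lemma 4 supplies the fairness guarantee. In the EF1 version, every stage takes expected polynomial time. $\diamond$

## 8 Complete allocations

The envy-cycle procedure completes our EF1 allocation without harming anybody. It could, however, increase inequality. We limit the gains by presenting the remaining items in random order.

**Theorem 2.** *Under the assumptions of Theorem 1, with $C$ sufficiently large, suppose that $x$ is complete. In expected polynomial time, we can compute a complete EF1 allocation $A$ with*
$$u_i(A_i)\ge(1-\delta)\,u_i(x_i)\ \text{ for every } i,\qquad\frac1n\sum_i\frac{u_i(A_i)}{u_i(x_i)}\le1+\delta.$$

**Proof.** It suffices to prove the second bound with $1+32\delta$, and then replace $\delta$ by $\delta/32$. Let $A$ be the EF1 allocation constructed above, and let $R$ be the unallocated items.

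We first bound the utility of $R$. Choose a multiple $\sigma$ of $\varepsilon$ in $[1-4\eta,1-3\eta)$. Agent $k$ holds a prefix of some shelf $b$, and
$$f_k(A_k)\ge1-2\eta>\sigma+\varepsilon\ge f_k(B_b(\sigma)).$$
So $A_k\supseteq B_b(\sigma)$. Write the bundle of this shelf as $z_b=\sum_j\zeta_{kj}x_j$. By (5) and (8),
$$u_i(A_k)\ge\sigma\sum_j\zeta_{kj}v_{ij}-\varepsilon,\qquad\beta\sum_j\zeta_{kj}\ge u_k(z_b)\ge1-6\eta.$$
Completeness gives $u_i(M)=\sum_jv_{ij}$, and Observation 1 gives $\sum_k\zeta_{kj}\le1$. Hence
$$u_i(R)\le\sum_jv_{ij}\Big(1-\sigma\sum_k\zeta_{kj}\Big)+n\varepsilon\le n\big(\beta-(1-4\eta)(1-6\eta)+\varepsilon\big)\le3\delta n.$$

Put $U=3\delta n$ and $h=|R|$, and assume $h>0$. Run the envy-cycle procedure on a uniformly random order of $R$. At each step, choose the receiving bundle *before* looking at the next item. Let $R_k$ be the items added to the bundle that began as $A_k$.

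Let $\ell_0=\lceil h/n\rceil$. The Chernoff bound holds for sampling without replacement [Hoeffding, 1963]. For each agent and each $\ell\ge\ell_0$, it shows that the last $\ell$ items have utility at most $2U\ell/h$, except with probability $e^{-\delta K}$. Apply this to $\ell=\ell_0,2\ell_0,4\ell_0,\dots$ and to $\ell=h$. Outside these exceptional events, whenever at least $\ell_0$ items remain, their average utility to any agent is at most $4U/h$. Similarly, the last $\ell_0-1$ items have utility at most $6\delta$ to a given agent, except with probability $e^{-\delta K}$.

Fix $i$ and $k$, and consider the steps at which at least $\ell_0$ items remain. Let $Y_t\in[0,1]$ be $K$ times the utility to $i$ of whatever bundle $k$ receives at step $t$. Let $\mu_t$ be its expectation given the past. As $e^Y\le1+2Y$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_t(Y_t-2\mu_t)\Big)\le1.$$
So $\sum_tY_t\le2\sum_t\mu_t+\delta K$, except with probability $e^{-\delta K}$.

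We have excluded $O(n^2)$ events, and with probability at least $1/2$ none occurs. In that case, $\mu_t\le4KU/h$ when bundle $k$ is chosen, and $\mu_t=0$ otherwise. Thus
$$u_i(R_k)\le8U|R_k|/h+7\delta\qquad\text{for all } i,k.$$
By (8), the final utilities sum to at most $n(1+\eta+7\delta)+8U\le n(1+32\delta)$, whoever holds each bundle. We check this inequality and repeat the completion if it fails. $\diamond$

## 9 Relationship to inequality and welfare

The Gini index is stable under small changes in utilities.

**Observation 2.** *If two nonzero utility vectors satisfy $\sum_i|w'_i-w_i|\le\alpha\sum_iw_i$, their Gini indices differ by at most $2\alpha$.*

To see this, write the indices as $\Delta/S$ and $\Delta'/S'$, where $S$ and $S'$ are the utility sums. Both $|\Delta'-\Delta|$ and $|S'-S|$ are at most $\alpha S$, and
$$\frac{\Delta'}{S'}-\frac\Delta S=\frac{\Delta'-\Delta}{S}+\frac{\Delta'}{S'}\cdot\frac{S-S'}{S}.$$

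We can now optimize over EF1 allocations by solving a linear program and rounding its solution.

**Theorem 3.** *Let $\delta$ and $K$ be as in Theorem 2. Suppose that $u_i(M)>0$ and $u_i(o)\le u_i(M)/((K+1)n)$ for all $i$ and $o$. Let $W$ be a generalized Gini welfare with given rational weights. Each of the following can be computed in expected polynomial time, with envy index at most $2/K$.*

1. *A complete EF1 allocation $A$ with $W(A)\ge(1-\delta)W(B)$ for every EF1 allocation $B$.*
2. *Given $\gamma$ such that some complete EF1 allocation has Gini index at most $\gamma$: a possibly incomplete EF1 allocation $A$ with Gini index at most $\gamma+2\delta$, and with $W(A)\ge(1-\delta)W(B)$ for every complete EF1 allocation $B$ of Gini index at most $\gamma$.*
3. *If all the $u_i(M)$ are equal: a complete EF1 allocation with Gini index at most $6\delta$ in which every agent has utility at least $(1-\delta)w^\ast$. Here $w^\ast$ is the largest common utility in a complete, envy-free and equitable fractional allocation.*

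**Proof.** Let $c_i=\max_ou_i(o)>0$. A complete EF1 allocation $B$ has $u_i(B_j)\le u_i(B_i)+c_i$. Summing over $j$ gives $u_i(B_i)\ge u_i(M)/n-c_i\ge Kc_i$. So $B$ is $K$-admissible. The same holds for every complete envy-free fractional allocation.

Admissibility is described by polynomially many linear inequalities. The welfare $W$ is a nonnegative combination of the sums of the $k$ smallest utilities, and each such sum equals $\max_t\big(kt-\sum_i\max\{0,t-w_i\}\big)$. We can therefore maximize $W$ over admissible allocations by linear programming.

For part 1, round the optimum by Theorem 1 and complete it with the envy-cycle procedure. The bound follows because $W$ is monotone and homogeneous. It also covers incomplete $B$, since these can be completed without loss.

For part 2, add the constraint $\sum_{i,j}|w_i-w_j|\le2n\gamma\sum_iw_i$, which is linear with auxiliary variables. Then use Theorem 1 and Observation 2.

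For part 3, compute $w^\ast$ by linear programming. The equal split of every item shows that the program is feasible. Apply Theorem 2 to the optimum. The ratios $\rho_i=u_i(A_i)/w^\ast$ satisfy $|\rho_i-1|\le\rho_i-1+2\delta$, so $\sum_i|\rho_i-1|\le3\delta n$. Observation 2 gives the bound.

In all three cases, $c_i\le2u_i(A_i)/K$. If $i$ envies $j$, her envy is thus at most $2u_i(A_j)/K$. Summing gives the bound on the envy index. $\diamond$

## 10 A lower bound

We cannot choose $K$ independently of $n$, even if we ask only for EF1 and for the lower bounds on utilities.

**Theorem 4.** *For every sufficiently large $n$ and every integer $K$ with $\ln n\le K\le\sqrt n$, some instance has a complete, envy-free, equitable and $K$-admissible fractional allocation $x$ with the following property. In every EF1 allocation $A$, some agent $i$ has*
$$u_i(A_i)\le\Big(1-\frac19\sqrt{\frac{\ln n}{K}}\Big)u_i(x_i).$$

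**Proof.** There are $4K$ common items. Agents 1 and 2 value each of these at $1/2$. Every other agent is an *observer*. She has utility 1 for each item in some set $H$ of $2K$ common items, and for each of $K$ private items of her own. All other utilities are zero.

Let $x$ split every common item equally between agents 1 and 2, and give each observer her private items. Everyone has utility $K$, and $x$ has the stated properties.

Choose the sets $H$ independently and uniformly. Put $j=\lfloor\sqrt{K\ln n}/8\rfloor\le K/8$ and $a=j-2$. For a fixed set $S$ of $2K-2a$ common items,
$$\Pr\big[|H\cap S|=K+2\big]=\binom{2K-2a}{K-a+j}\binom{2K+2a}{K+a-j}\Big/\binom{4K}{2K}.$$
We have $\binom{2k}{k}=\Theta(4^k/\sqrt k)$, and $\binom{2k}{k\pm j}\ge e^{-2j^2/k}\binom{2k}k$ for $j\le k/2$. The probability is therefore
$$\Omega\big(K^{-1/2}e^{-8j^2/K}\big)=\Omega(n^{-3/8}).$$
In expectation, $\Omega(n^{5/8})$ observers value $S$ at $K+2$. By the Chernoff bound, more than $4K$ do so, except with probability $\exp(-\Omega(n^{5/8}))$. There are at most $2^{4K}\le2^{4\sqrt n}$ sets $S$. So we can fix the observers such that this holds for all $S$.

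Suppose that agent 1 holds such a set $S$. At most $4K$ observers hold a common item. Hence some observer values $S$ at $K+2$ and has utility at most $K$, which violates EF1. Agent 1 must therefore have utility below $K-a$. Finally, $a\ge\sqrt{K\ln n}/9$ for large $n$. $\diamond$

## 11 Related work

The closest result is due to Caragiannis, Gravin and Huang [2019]. They remove items from an allocation of maximum Nash welfare until it is EFX, and show that little Nash welfare is lost when items are small. That analysis uses the optimality of the starting allocation. Barman and Krishnamurthy [2019] round market equilibria while retaining approximate fairness. Zeng and Psomas [2020] modify a Nash-optimal fractional allocation so that indifferences occur only between agents with identical bundles, and use it to allocate random items online. Our smoothing step has a similar purpose. The difference is that Theorem 1 starts from an arbitrary envy-free allocation of small items. This matters for inequality, as the most equal envy-free allocation can be far from Nash-optimal.

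Cohler et al. [2011] optimize welfare over envy-free divisions of a cake by linear programming. For indivisible items and normalized utilities, Barman, Bhaskar and Shah [2020] give an $O(\sqrt n)$-approximation to the best utilitarian welfare subject to EF1. Bu et al. [2022] prove polynomial hardness of approximation. They also give approximation schemes for two agents and, after relaxing the fairness constraint, algorithms for any constant number of agents. Theorem 3 keeps EF1 exact for any number of agents, but needs small items. Freeman et al. [2019] and Hosseini et al. [2026] study whether EF1 is compatible with equitability up to one item.

Several of our tools are borrowed. Minimal envied subsets, and exchanges among the agents who envy them, come from Chaudhury et al. [2021], building on Lipton et al. [2004]. The market in Section 5 has constant elasticity of substitution, and raising the prices of overdemanded goods is the standard way to clear such a market. The inequality in Lemma 2 is the refinement of Young's inequality by Kittaneh and Manasrah [2010]. Arguments by geometric growth appear in local search for max-min allocation [Annamalai et al., 2017]. To our knowledge, the use of spare bundles to stop cascades of envy is new.

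## 12 Conclusions

With additive utilities and polylogarithmically small items, any compromise between inequality and welfare that envy-free fractional allocations offer can nearly be realized by an EFX allocation, if some items may be left over. For EF1, it can be realized efficiently.

Three questions remain. First, Theorems 1 and 4 leave a gap between $\delta^{-2}\ln n$ and $\delta^{-8}\ln^5(n/\delta)$. Second, we have no polynomial bound on the running time of the EFX version. Third, for complete allocations we control the agents' gains only on average. A bound for every agent would make the allocation in part 2 of Theorem 3 complete.

## References

- M. Aleksandrov, C. Ge and T. Walsh. Fair division minimizing inequality. arXiv:1810.04259, 2018.
- C. Annamalai, C. Kalaitzis and O. Svensson. Combinatorial algorithm for restricted max-min fair allocation. *ACM Transactions on Algorithms*, 2017.
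- S. Barman, U. Bhaskar and N. Shah. Optimal bounds on the price of fairness for indivisible goods. *WINE*, 2020.
- S. Barman and S. K. Krishnamurthy. On the proximity of markets with integral equilibria. *AAAI*, 2019.
- X. Bu, Z. Li, S. Liu, J. Song and B. Tao. Approximability landscape of welfare maximization within fair allocations. arXiv:2205.14296, 2022.
- I. Caragiannis, N. Gravin and X. Huang. Envy-freeness up to any item with high Nash welfare: The virtue of donating items. *EC*, 2019.
- B. R. Chaudhury, T. Kavitha, K. Mehlhorn and A. Sgouritsa. A little charity guarantees almost envy-freeness. *SIAM Journal on Computing*, 2021.
- Y. Cohler, J. Lai, D. Parkes and A. Procaccia. Optimal envy-free cake cutting. *AAAI*, 2011.
- R. Freeman, S. Sikdar, R. Vaish and L. Xia. Equitable allocations of indivisible goods. *IJCAI*, 2019.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
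- H. Hosseini, S. Pathak, L. Xia and C. Zhang. Simultaneous envy and equitability guarantees. arXiv:2608.26410, 2026.
- F. Kittaneh and Y. Manasrah. Improved Young and Heinz inequalities for matrices. *Journal of Mathematical Analysis and Applications*, 2010.
- R. Lipton, E. Markakis, E. Mossel and A. Saberi. On approximately fair allocations of indivisible goods. *EC*, 2004.
- D. Zeng and A. Psomas. Fairness-efficiency tradeoffs in dynamic fair division. *EC*, 2020.
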